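# Uniform recovery of finite-alphabet signals in underdetermined Gaussian MIMO systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Box-constrained detection recovers most vectors of $N$ symbols from a $p$-PAM or $p^2$-QAM alphabet using $N-k$ noise-free Gaussian observations, provided $k/N<1/p$. For $k\ge1$ it never recovers all of them. We study the recovery of all vectors over a single draw of a real or complex Gaussian channel, so that both signal and noise may depend on the channel. We prove that the box detector, followed by $\lceil\sqrt N\rceil$ gradient steps on a periodic penalty, achieves this with probability at least $1-e^{-k}$ whenever
$$1\le k\le c\,p^{-3}e^{-\sqrt2\pi p}N .$$
The recovery is stable under adversarial noise of bounded norm. For $p=2$, the standard semidefinite relaxation also recovers all vectors when $k\le cN$.

Two converse results follow. For large $p\le(\log N)/100$ and $e^{-(1-\alpha)\sqrt2\pi p}N\le k\le N/2$, there are inputs with vanishing relative noise on which every estimator of degree at most $e^{c\alpha p}$ in a Gaussian kernel basis fails. In this low-degree sense the constant $\sqrt2\pi$ is sharp. For $p/\log N\to\infty$ and $k\le N/2$, any polynomial-time uniform detector that tolerates inverse-polynomial noise would solve learning with errors in dimension $k$ with secrets of unbounded weight.

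**Keywords:** Compressed sensing, finite alphabet, uniform recovery, underdetermined system, semidefinite relaxation, massive MIMO.

## 1. Introduction

A linear system with fewer observations than sources can be inverted only by using prior information about the sources. For sparse sources, a basic result of compressed sensing is *uniform*: one random matrix and one efficient decoder stably recover every sufficiently sparse vector [1]. No independence between signal and matrix is needed.

In multiple-input multiple-output (MIMO) transmission the sources are dense and belong to a finite alphabet. Building on [2, 3], Hajji, Aïssa-El-Bey and Amis [4] replaced the alphabet by its bounding box. They showed that a random vector with $p$ levels per real dimension is recovered from $n$ noise-free observations when $n/N>(p-1)/p$. The noisy box detector is analysed in [5, 6], and message passing lowers the threshold [7]. For square binary systems, a polynomial-time detector now reaches the maximum-likelihood (ML) signal-to-noise threshold [8].

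In all these results the transmitted vector is chosen independently of the channel. For the box detector this restriction is essential, since every underdetermined channel has vectors that it cannot identify even without noise.

This paper asks how many observations an efficient, noise-tolerant detector can save if it must recover every vector. To our knowledge, it was not known whether a constant fraction can be saved over a Gaussian channel, even for binary symbols. We show that it can, for every alphabet size. The fraction we obtain is $e^{-(\sqrt2\pi+o(1))p}$, against $1/p$ for typical vectors, and our converse results indicate that this exponential loss is inherent.

We prove the following results.

- **(i)** A detector built on that of [4] stably recovers all vectors when $N-n\le c\,p^{-3}e^{-\sqrt2\pi p}N$ (Theorem 3.1).
- **(ii)** For BPSK and QPSK, the semidefinite relaxation stably recovers all vectors when $N-n\le cN$ (Theorem 3.2).
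- **(iii)** A lower bound for low-degree estimators has the same constant $\sqrt2\pi$, for large $p\le(\log N)/100$ (Theorem 4.1).
- **(iv)** For $p$ much larger than $\log N$, noise-tolerant uniform detection is at least as hard as learning with errors (LWE) with sparse secrets (Theorem 4.2).

Section 2 gives the model and reviews earlier work. Section 3 presents the detectors and Section 4 the converse results. Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. On $\mathbb R^m$ we set $\|v\|_m=\|v\|/\sqrt m$ and $\langle u,v\rangle_m=u^Tv/m$. Scalar functions, including $|\cdot|$ and $(\cdot)_+=\max(\cdot,0)$, act entrywise on vectors. $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal law. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

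## 2. System model and overview

### 2.1. Underdetermined finite-alphabet systems

The received vector is
$$y=Hx+\zeta . \tag{1}$$
The $n\times N$ channel $H$ is either real with independent $\mathcal N(0,1)$ entries, or complex with independent $\mathcal N(0,1)$ real and imaginary parts. In the complex case we pass to the real-valued form of (1), as in [4], and keep the same letters.

Let $m=N$ in the real case and $m=2N$ in the complex case. After an affine change of variables, both $p$-PAM and $p^2$-QAM become
$$x\in\mathcal F^m,\qquad \mathcal F=\{0,1,\dots,p-1\}.$$

We call $k=N-n\ge1$ the *overload*. Let $V=\ker H\subset\mathbb R^m$, which has dimension $d=km/N$, and let $P$ be the orthogonal projector onto $V$. The noise $\zeta$ is arbitrary. We measure it by
$$\Delta=\|\zeta\|/\sigma_{\min}(H),$$
where $\sigma_{\min}$ is the smallest nonzero singular value. For large $k$, $\sigma_{\min}(H)$ is of order $k/\sqrt N$ with high probability.

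A guarantee is *uniform* if it holds simultaneously for all $x\in\mathcal F^m$ and all admissible $\zeta$, on a single event that depends only on $H$.

### 2.2. Typical and uniform recovery

The detector of [4] is
$$(P_{\rm box}):\qquad \arg\min_z\|y-Hz\|\quad\text{subject to}\quad z\in[0,p-1]^m .$$
It has no uniform guarantee. Given a nonzero $u\in V$, set $x_i=0$ if $u_i>0$ and $x_i=p-1$ otherwise. For small $t>0$, the point $x+tu$ lies in the box and gives the same observation as $x$.

The obstacle is computational. For fixed $e\ne0$, the ratio $\|He\|^2/\|e\|^2$ is chi-squared. If $n\ge N/2$, a union bound over the at most $(2p)^m$ differences $e$ of alphabet vectors gives
$$\|He\|\ge \frac{\sqrt n}{20p^2}\,\|e\|\quad\text{for all such }e, \tag{2}$$
with probability at least $1-3^{-n}$. Exhaustive ML search is therefore uniformly stable.

The efficient methods known to us need further assumptions.

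- Null-space conditions for finite-valued signals [9] involve sparsity or a prescribed support.
- Coin-weighing schemes [10] design the matrix.
- Lattice reduction [11] needs very few observations, but its guarantees require exponentially small noise.
- Linearizing the binary constraints, in the manner of [12], requires $k^2=O(N)$.
- The full-diversity theorem for the semidefinite detector [13] assumes $n\ge N$.

Several ideas used below come from elsewhere. The linear response of a nonlinear function of Gaussian measurements is exploited in [14]. Its Gaussian decay for periodic functions is central to continuous LWE and periodic neurons [15, 16]. The near-Gaussian shape of all vectors in a thin random subspace is a Dvoretzky-type fact; see [17]. Hiding a direction by matching moments follows [18, 19], and our low-degree argument adapts the cumulant method of Schramm and Wein [20].

## 3. Periodicity exploitation to recover all source vectors

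### 3.1. Detector definition and theoretical study

Let $x^0$ be any solution of $(P_{\rm box})$. Perform $\lceil\sqrt N\rceil$ steps of
$$x^{t+1}=x^t-\frac1{2\pi}\,P\sin(2\pi x^t), \tag{3}$$
and let $\hat x$ be a nearest vector of $\mathcal F^m$ to the last iterate. Iteration (3) is gradient descent on $\sum_i\sin^2(\pi z_i)$ along the kernel of the channel.

**Theorem 3.1. Uniform recovery.** *There is an absolute constant $c_0>0$ with the following property. Let $p\ge2$, put*
$$\varepsilon_p=c_0\,p^{-3}e^{-\sqrt2\pi p},$$
*and assume $1\le k\le\varepsilon_pN$. With probability at least $1-e^{-\varepsilon_pN}$ over $H$, for every $x\in\mathcal F^m$ and every $\zeta$ with $\Delta\le\sqrt{\varepsilon_pN}$,*
$$\|\hat x-x\|\le14\,\Delta .$$
*In particular, $\hat x=x$ whenever $\Delta<1/14$.*

Suppose $p$ and $k/N$ are fixed. Exact recovery then tolerates a noise norm of order $\sqrt N$. This is the best possible order, because changing one symbol by one level moves $Hx$ by $O(\sqrt N)$. At a large constant signal-to-noise ratio, the theorem gives a small fraction of symbol errors.

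The proof uses the following lemma, established in Appendix A.

**Lemma 3.1. Shape of kernel vectors.** *There is an absolute constant $C$ such that the following holds if $0<\eta\le1/2$ and $Cd\log(1/\eta)\le\eta^2m$. For a fixed function $\varphi$ or $\Phi$, each statement holds with probability at least $1-e^{-\eta^2m/C}$.*

*(i) Let $\varphi$ be 1-Lipschitz and let $g$ be standard normal. Then all $u\in V$ with $\|u\|_m=1$ satisfy*
$$\big|\,\|\varphi(u)\|_m-(\mathbb E\varphi(g)^2)^{1/2}\big|\le\eta .$$

*(ii) Let $\Phi:\mathbb R^2\to\mathbb R$ satisfy $|\Phi(z)-\Phi(z')|\le(1+\|z\|+\|z'\|)\|z-z'\|$. Then all $u,v\in V$ with $\|u\|_m=\|v\|_m=1$ satisfy*
$$\Big|\frac1m\sum_i\Phi(u_i,v_i)-\mathbb E\Phi(g,g')\Big|\le\eta ,$$
*where $g,g'$ are jointly Gaussian standard variables with correlation $\langle u,v\rangle_m$.*

*Proof of Theorem 3.1.* Define
$$\Lambda=\sqrt2\pi p,\qquad \gamma=e^{-\Lambda/2},\qquad T=\sqrt{2\Lambda},\qquad K_*=p/T .$$
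Then $K_*^2=p/(2\sqrt2\pi)$, so $K_*>0.47$. Moreover,
$$e^{-p^2/(4K_*^2)}=\gamma=e^{-2\pi^2K_*^2}. \tag{4}$$
Identity (4) is the origin of the constant $\sqrt2\pi$. The left side measures how much a Gaussian error of size $K_*$ violates the box. The right side measures how strongly the sine responds to the same error.

Set $\eta=b\gamma/p$, where $b\le1/100$ is an absolute constant fixed in Step 2. Write $\tau(t)^2=\mathbb E(|g|-t)_+^2$.

**Step 1: the event.** We claim that, with the stated probability, every $e\in V$ satisfies the following, where $K=\|e\|_m$:
$$\big|\,\|(|e|-tK)_+\|_m-K\tau(t)\big|\le\eta K\qquad\text{for }t\in\{3,T\}, \tag{5}$$
$$\Big\|\frac1{2\pi}P\sin(2\pi e)-e^{-2\pi^2K^2}e\Big\|_m\le\eta K\qquad\text{if }\tfrac1{20}\le K\le K_* . \tag{6}$$

Inequality (5) is Lemma 3.1(i). For (6), let $\varphi_K(s)=\sin(2\pi Ks)/(2\pi K)$ and $\Phi(s,t)=t\varphi_K(s)$. Gaussian integration by parts gives
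$$\mathbb E\Phi(g,g')=\langle u,v\rangle_m\,e^{-2\pi^2K^2}.$$
Apply Lemma 3.1(ii) with accuracy $\eta/2$ and take the supremum over $v$. For a fixed $K$ and all $u\in V$ with $\|u\|_m=1$, this yields
$$\|P\varphi_K(u)-e^{-2\pi^2K^2}u\|_m\le\eta/2 .$$
For $K\ge1/20$ we have $|\partial_K\varphi_K(s)|\le40|s|$ and $|\partial_Ke^{-2\pi^2K^2}|\le4$. It therefore suffices to use a grid of values of $K$ with mesh $\eta/100$. This grid has at most $e^{Cp}$ points.

We have $d/m\le\varepsilon_p=c_0\eta^2/(b^2p)$ and $\log(2/\eta)\le Cp$, so the lemma applies when $c_0$ is small. The total failure probability is at most
$$\exp\big(Cp-c\,p\,\varepsilon_pN/c_0\big).$$
Since $\varepsilon_pN\ge1$, this is at most $e^{-\varepsilon_pN}$ for small $c_0$. The rest of the proof is deterministic.

**Step 2: the box bounds the initial error.** Let $\delta=\Delta/\sqrt m$. Taking $c_0\le b^2$ ensures $\delta\le\eta$. Write
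$$x^t-x=e^t+r,\qquad e^t\in V,\quad r\perp V,\qquad K_t=\|e^t\|_m .$$
Iteration (3) does not change $r$. Since $x$ is feasible for $(P_{\rm box})$, we have $\|H(x^0-x)\|\le2\|\zeta\|$, and hence $\|r\|_m\le2\delta$.

Suppose $K_0>K_*$. Then $TK_0>p\ge|e_i^0+r_i|$, so $(|e^0_i|-TK_0)_+\le|r_i|$ for each $i$. By (5),
$$K_0(\tau(T)-\eta)\le2\eta ,$$
which implies $\tau(T)\le6\eta$. On the other hand,
$$\tau(T)^2\ge T^{-2}\,\mathbb P\big(T+T^{-1}\le|g|\le T+2T^{-1}\big)\ge cT^{-3}e^{-T^2/2}.$$
Thus $\tau(T)\ge cp^{-3/4}\gamma$, which exceeds $6\eta$ when $b$ is small. This contradiction shows that $K_0\le K_*$.

**Step 3: descent.** Since $x$ has integer entries, $\sin(2\pi x^t)=\sin(2\pi(e^t+r))$. Hence
$$K_{t+1}\le\Big\|e^t-\frac1{2\pi}P\sin(2\pi e^t)\Big\|_m+2\delta . \tag{7}$$
If $1/20\le K_t\le K_*$, then (4), (6) and $\eta\le\gamma/100$ give
$$K_{t+1}\le(1-\gamma+\eta)K_t+2\eta\le K_t-\gamma/40 .$$
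So $K_t\le1/20$ after at most $\lceil40K_*/\gamma\rceil$ steps.

**Step 4: contraction.** The function $\psi(s)=s-\sin(2\pi s)/(2\pi)$ is 2-Lipschitz, and $|\psi(s)|\le|s|/4$ for $|s|\le0.15$. If $K_t\le1/20$, it follows that
$$|\psi(s)|\le|s|/4+2(|s|-3K_t)_+\quad\text{for all }s .$$
The first term on the right of (7) equals $\|P\psi(e^t)\|_m$. Since $\tau(3)<0.03$, inequality (5) gives
$$K_{t+1}\le K_t/2+2\delta\le1/20 .$$
After $\lceil\log_2m\rceil$ further steps, and at all later times, $\|e^t\|\le1/20+4\Delta$. Consequently $\|x^t-x\|\le1/20+6\Delta$.

The inequality $\varepsilon_pN\ge1$ implies $K_*/\gamma\le\sqrt{c_0N}$ and $N\ge1/c_0$. For small $c_0$, the two phases therefore take at most $\sqrt N$ steps in total.

Rounding at most doubles each coordinate error, so $\|\hat x-x\|\le1/10+12\Delta$. The left side is either zero or at least one, and therefore it is at most $14\Delta$. ∎

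The proof uses only that $H$ has full row rank and a uniformly distributed kernel. It therefore also covers arbitrary invertible correlation between the receive antennas.

### 3.2. A convex detector for size-2 alphabets

For $p=2$, the standard semidefinite relaxation reads
$$(P_{\rm SDR}):\qquad\arg\min_{z,Z}\ \|y\|^2-2y^THz+\operatorname{tr}(HZH^T)\quad\text{subject to}\quad Z\succeq zz^T,\ \ \operatorname{diag}Z=z .$$

**Theorem 3.2. Uniform recovery by semidefinite relaxation.** *There are absolute constants $c,C>0$ such that, if $1\le k\le cN$, the following holds with probability at least $1-e^{-cN}$ over $H$. For every $x\in\{0,1\}^m$ and every $\zeta$, each solution of $(P_{\rm SDR})$ satisfies $\|z-x\|\le C\Delta$.*

*Proof of Theorem 3.2.* Put $e=z-x$ and $S=Z-zz^T+ee^T$, so that $S\succeq ee^T$. The constraints force $z\in[0,1]^m$ and give
$$S_{ii}=z_i-2z_ix_i+x_i=|e_i| . \tag{8}$$
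Comparing with the feasible point $(x,xx^T)$ gives $\|He\|^2\le\operatorname{tr}(HSH^T)\le2\zeta^THe$. Therefore
$$\operatorname{tr}((I-P)S)\le4\Delta^2 . \tag{9}$$

By (8), the vector $|e|$ is a sum of entrywise squares. We construct a weight that separates absolute values of kernel vectors from squares of kernel vectors. Let
$$a(s)=\cos(\omega s)+\frac1{2\omega^2}.$$
We have $\mathbb E\cos\omega g=e^{-\omega^2/2}$ and $\mathbb Eg^2\cos\omega g=(1-\omega^2)e^{-\omega^2/2}$. Two integrations by parts give
$$\mathbb E|g|\cos\omega g=-\sqrt{2/\pi}\,\omega^{-2}(1+o(1))\qquad(\omega\to\infty).$$
Fix a large $\omega$. Then $|a|\le2$, and for some $\mu>0$,
$$\mathbb Ea(g)\ge3\mu,\qquad\mathbb Eg^2a(g)\ge3\mu,\qquad\mathbb E|g|a(g)\le-2\mu .$$
For any correlation, $\mathbb Ea(g)g'^2$ is a convex combination of the first two quantities. Choose $R$ with $4\,\mathbb E(g^2-R^2)_+\le\mu$. The function
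$$\Phi(s,t)=a(s)\min(t^2,R^2)-2(t^2-R^2)_+$$
satisfies $\Phi(s,t)\le a(s)t^2$ and $\mathbb E\Phi(g,g')\ge2\mu$.

Apply Lemma 3.1(ii) to constant multiples of $\Phi$ and of $a(s)|s|$. With the stated probability, all $u,v\in V$ with $\|u\|_m=1$ satisfy
$$\sum_ia(u_i)v_i^2\ge\mu\|v\|^2,\qquad\frac1m\sum_ia(u_i)|u_i|\le-\mu . \tag{10}$$

Write $e=Ku+r$ with $u\in V$, $\|u\|_m=1$, $K\ge0$ and $r\perp V$. By (9), $\|r\|\le2\Delta$. If $\mu K\le2\|r\|_m$, the conclusion follows at once.

Otherwise let $W=\operatorname{diag}(a(u_i))$. By (8) and (10),
$$\operatorname{tr}(WS)\le m(-\mu K+2\|r\|_m)<0 .$$
The first part of (10) and $\|W\|\le2$ give $W\succeq\frac\mu2I-C(I-P)$. Together with (9), this yields
$$\frac\mu2\|e\|^2\le\frac\mu2\operatorname{tr}S\le4C\Delta^2 .\qquad∎$$

### 3.3. Complexity analysis

Beyond solving $(P_{\rm box})$, the detector of Section 3.1 computes $P$ in $O(N^3)$ operations. It then runs (3) in $O(N^{2.5})$ operations, counting a sine evaluation as one. The added cost does not depend on $p$ and is of the order of one zero-forcing detection.

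## 4. Limits of efficient uniform recovery

In this section a real $m\times k$ matrix $A$ is called a *generator* of the kernel if its columns form a basis of $\ker H$. In the complex case, the two halves of each column are read as real and imaginary parts, and the basis is over $\mathbb C$. In both cases $HA\theta=0$ for all $\theta\in\mathbb R^k$.

A Gaussian $A$ can be completed to a Gaussian channel in polynomial time. Draw an independent Gaussian channel $H'$. Then draw an orthogonal or unitary matrix $U$, uniformly among those that map the span of $A$ onto $\ker H'$. The matrix $U$ is Haar distributed and independent of $H'$. Hence $H=H'U$ is Gaussian and has generator $A$.

### 4.1. Low-degree lower bound

We give the estimator a generator $A$ and a vector $w$ with $Hw=y$. By the construction above, it can simulate any detector that receives only $(H,y)$.

**Theorem 4.1. Sharpness of the exponent for low-degree estimators.** *There is an absolute constant $c>0$, and for each $\alpha\in(0,1)$ a number $p_0$, such that the following holds. Suppose*
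$$p_0\le p\le\frac{\log N}{100},\qquad e^{-(1-\alpha)\sqrt2\pi p}N\le k\le\frac N2 .$$
*Then there is a joint law of a Gaussian channel $H$, a Gaussian generator $A$, a vector $x\in\mathcal F^m$ and a vector $w\in\mathbb R^m$ with these properties.*

*(i) Given $A$, the channel is independent of $(x,w)$. The observation $y=Hw$ satisfies $\|y-Hx\|\le N^{4/5}$ with probability at least $1-e^{-cN}$.*

*(ii) Let $f$ be a polynomial of degree at most $e^{c\alpha p}$ in the entries of $A$, whose coefficients are arbitrary measurable functions of $w$. Then $\mathbb E(f-x_i)^2\ge p/18$ for every $i$.*

The noise in (i) depends on $H$ and $x$, as a uniform guarantee permits. It corresponds to $\Delta=O(N^{0.35})$, which is below the tolerance $\sqrt{\varepsilon_pN}$ in Theorem 3.1. By (2), ML search recovers all but a vanishing fraction of the symbols from the same observation.

The degree in (ii) is a power of $N$ when $p$ is of order $\log N$, and a constant when $p$ is fixed. As with other low-degree bounds [20], the theorem is evidence of hardness and does not cover all algorithms.

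The construction encodes a Gaussian variable as a symbol so that their difference reveals almost nothing about its first moments. We keep $\Lambda$ from Section 3.1 and write $K=K_*$.

**Lemma 4.1. Moment-matching quantizer.** *Fix $J\ge1$. For all large $p$ there are random variables $g\sim\mathcal N(0,1)$, $x\in\mathcal F$ and $\omega$ such that $x-Kg$ is a function of $\omega$, with the following property. Put $\mu_l=\mathbb E[\mathrm{He}_l(g)\mid\omega]$. For every nonempty list of positive integers $l_1,\dots,l_b$ with sum at most $J$,*
$$\mathbb E(\mu_{l_1}\cdots\mu_{l_b})^2\le\lambda:=e^{-\Lambda+C_J\sqrt p},$$
*where $C_J$ depends only on $J$.*

The proof is in Appendix B.

*Proof of Theorem 4.1.* Set $J=\lceil16/\alpha\rceil$, $D=\lfloor e^{c\alpha p}\rfloor$ and $\nu=N^{-0.22}$. The hypotheses give $k\ge N^{0.955}$, and $D\le N^{0.01}$ if $c\le1$. Also, $N\ge e^{100p_0}$ is large.

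**Step 1: construction.** Take $m$ independent copies $(g_i,x_i,\omega_i)$ of the variables in Lemma 4.1, and put $w=x-Kg$. Independently, take $\theta$ uniform on $\{\pm k^{-1/2}\}^k$ and a standard Gaussian $m\times k$ matrix $\Xi$. Define
$$\Sigma=I-(1-\nu^2)\theta\theta^T,\qquad A=\sqrt{1-\nu^2}\,g\theta^T+\Xi\Sigma^{1/2}.$$
Given $\theta$, the matrix $A$ is standard Gaussian. Complete it to a channel $H$ as above.

Since $A\theta=\sqrt{1-\nu^2}\,g+\nu\,\Xi\theta$ lies in the kernel,
$$y-Hx=-KHg=\frac{K\nu}{\sqrt{1-\nu^2}}H\Xi\theta .$$
With probability at least $1-e^{-cN}$, both $\|H\|$ and $\|\Xi\theta\|$ are $O(\sqrt N)$. This proves (i).

**Step 2: reduction to cumulants.** By symmetry we may take $i=1$. Throughout this step we condition on $\omega=(\omega_1,\dots,\omega_m)$, which fixes the coefficients of $f$.

Let $\kappa_j$ be the tensor of joint cumulants of $g_1$ with $j$ entries of $A$. As formal power series in $t$,
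$$\mathbb E\,g_1e^{\langle t,A\rangle}=\mathbb Ee^{\langle t,A\rangle}\sum_{j\ge0}\frac{\langle\kappa_j,t^{\otimes j}\rangle}{j!}.$$
Comparing coefficients gives
$$\mathbb E[g_1f]=\sum_{j=0}^D\frac1{j!}\big\langle\kappa_j,\mathbb E\nabla^jf\big\rangle . \tag{11}$$
We claim that
$$\sum_{j=0}^D\frac1{j!}\|\mathbb E\nabla^jf\|^2\le2\,\mathbb Ef^2 . \tag{12}$$

Given $(g,\theta)$, the matrix $A$ is Gaussian with covariance $Q=I_m\otimes\Sigma$. Put $G_j=\mathbb E[\nabla^jf\mid g,\theta]$. Parseval's identity for Hermite expansions gives
$$\mathbb Ef^2=\sum_j\frac1{j!}\,\mathbb E\langle G_j,Q^{\otimes j}G_j\rangle .$$
By Cauchy–Schwarz,
$$\|\mathbb EG_j\|^2\le\big\|\mathbb E(\Sigma^{-1})^{\otimes j}\big\|\cdot\mathbb E\langle G_j,Q^{\otimes j}G_j\rangle .$$
Now $\Sigma^{-1}\preceq I+\nu^{-2}\theta\theta^T$. If $\theta'$ is an independent copy of $\theta$, the squared Frobenius norm of $\mathbb E(\theta\theta^T)^{\otimes l}$ is $\mathbb E(\theta^T\theta')^{2l}\le2^ll!\,k^{-l}$. Expanding the tensor power, for $j\le D$ we obtain
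$$\big\|\mathbb E(\Sigma^{-1})^{\otimes j}\big\|\le\sum_{l\ge0}\Big(\frac{\sqrt2\,D}{\nu^2\sqrt k}\Big)^l\le2 .$$
This proves (12). Combining (11) and (12),
$$\mathbb E[g_1f\mid\omega]^2\le2\,\mathcal S(\omega)\,\mathbb E[f^2\mid\omega],\qquad\mathcal S=\sum_{j=0}^D\frac{\|\kappa_j\|^2}{j!}. \tag{13}$$

**Step 3: size of one cumulant.** Let $g'$ be an independent standard Gaussian vector, and put $a_i=\sqrt{1-\nu^2}\,(g_i+\mathrm ig_i')$, where $\mathrm i^2=-1$. By Wick's formula, $(g_1,A)$ and $(g_1,a\theta^T+\Xi)$ have the same polynomial moments given $\omega$. The independent term $\Xi$ does not contribute to cumulants that involve $g_1$. Each entry of $\kappa_j$ therefore equals
$$\kappa\big(g_1,\,a_{i_1}\theta_{l_1},\dots,a_{i_j}\theta_{l_j}\big). \tag{14}$$
Moreover, $\mathbb E[a_i^l\mid\omega]=(1-\nu^2)^{l/2}\mu_l(\omega_i)$.

View the pairs $(i_1,l_1),\dots,(i_j,l_j)$ as the edges of a bipartite multigraph on rows and columns, with row 1 included as a root. By conditional independence, (14) vanishes unless this graph is connected. By the symmetry $\theta_l\mapsto-\theta_l$, it vanishes unless every column has even degree.

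Suppose the graph has $r$ columns and $s$ non-root rows, of which $s_1$ have degree at most $J$. A nonzero entry then requires
$$j-s-r\ge0,\qquad r\le j/2,\qquad s-s_1\le j/J . \tag{15}$$

Expand (14) by the moment–cumulant formula. The absolute values of its coefficients sum to at most $(j+1)^{j+1}$. Each term is bounded by $k^{-j/2}$ times a product of factors, one for each row. The factor of row $i$ is a product of conditional moments and depends only on $\omega_i$.

By Lemma 4.1, each of the $s_1$ low-degree rows contributes a factor with second moment at most $\lambda$. For any other row containing $l$ variables, counting $g_1$ at the root, Hölder's and Jensen's inequalities bound the second moment by
$$\mathbb E|g_i+\mathrm ig_i'|^{2l}=2^ll!\le(2j+2)^l .$$
For $j\ge1$, the second moment of (14) over $\omega$ is thus at most $(j+1)^{Cj}k^{-j}\lambda^{s_1}$.

**Step 4: summation.** For given $s$ and $r$ there are at most $m^sk^r(j+1)^{2j}$ index sequences. Hence
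$$\mathbb E\|\kappa_j\|^2\le(j+1)^{Cj}\max\ \Big(\frac{\lambda m}k\Big)^{s_1}\Big(\frac1k\Big)^{j-s-r}\Big(\frac mk\Big)^{s-s_1},$$
where the maximum is over triples satisfying (15).

For large $p$, both $\lambda m/k$ and $1/k$ are at most $e^{-\alpha\Lambda/2}$, and $m/k\le e^\Lambda$. The first two exponents add up to $j-r-(s-s_1)\ge j/4$. Therefore
$$\mathbb E\|\kappa_j\|^2\le\big((j+1)^Ce^{-\alpha\Lambda/8+\Lambda/J}\big)^j\le\big((j+1)^Ce^{-\alpha\Lambda/16}\big)^j .$$
If $c$ is small and $p$ is large, this is at most $10^{-j}$ for $1\le j\le D$. The term $j=0$ has expectation at most $\lambda$. So $\mathbb E\mathcal S\le1/4$.

By (13) and Cauchy–Schwarz, $\mathbb E[g_1f]^2\le\frac12\mathbb Ef^2$. Hence $\mathbb E(f-g_1)^2\ge1/2$ for every admissible $f$. Applying this to $(f-w_1)/K$ gives
$$\mathbb E(f-x_1)^2\ge K^2/2\ge p/18 .\qquad∎$$

### 4.2. Reduction from learning with errors

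The next result applies to all efficient detectors. An instance of *$h$-sparse LWE with noise $\beta$* consists of a uniform matrix $U\in[0,1)^{m\times k}$ and the vector
$$b=U\theta+e\bmod1 .$$
Here $\theta\in\{0,\pm1\}^k$ is fixed and has at most $h$ nonzero entries, and $\|e\|_\infty\le\beta$. The task is to find $\theta$.

To our knowledge, no polynomial-time algorithm is known when $k$ is a power of $N$, $h\to\infty$, and the noise is random of inverse-polynomial size. Gupte, Vafa and Vaikuntanathan [21] relate sparse secrets to standard LWE, and the Gaussian lifting used below is taken from their work. We use real arithmetic.

**Theorem 4.2. Large alphabets.** *Fix $a\ge0$. Let $k\le N/2$, $h\ge1$ and $p\ge7\sqrt h\log N$. Suppose a polynomial-time detector has the following property with probability at least $2/3$ over $H$ and its own randomness: it returns $x$ for every $x\in\mathcal F^m$ and every $\zeta$ with $\|\zeta\|\le N^{-a}$. Then $h$-sparse LWE with noise $N^{-a-2}$ can be solved in polynomial time with probability at least $2/3-o(1)$.*

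*Proof of Theorem 4.2.* By Poisson summation, $\mathcal N(0,\log N)$ reduced modulo one has density $1+O(N^{-19})$. Draw each $A_{il}$ from this Gaussian law conditioned on having fractional part $U_{il}$. The law of $A$ is then within $o(1)$ of a Gaussian law in total variation. Complete $A$ to a channel $H$.

The vector
$$x=A\theta+e-b+\lfloor p/2\rfloor\mathbf 1$$
has integer entries. With probability $1-o(1)$ we have $\|A\theta\|_\infty\le3\sqrt h\log N$, and then $x\in\mathcal F^m$.

We can compute
$$y=H(\lfloor p/2\rfloor\mathbf 1-b)=Hx-He .$$
With probability $1-o(1)$, $\|He\|\le CN\cdot N^{-a-2}\le N^{-a}$. The detector's guarantee is uniform, so it applies although $x$ depends on $H$. We obtain $x$, and hence $A\theta+e$.

Finally, $\sigma_{\min}(A)\ge c\sqrt N$ with probability $1-o(1)$. Least squares followed by rounding then returns $\theta$. ∎

## 5. Conclusions

Over real and complex Gaussian channels, all vectors from a PAM or square QAM alphabet can be recovered efficiently and stably from fewer observations than sources. The box confines the error to a range in which a periodic penalty removes it. Balancing these two effects gives an overload of $e^{-(\sqrt2\pi+o(1))p}N$. The low-degree bound has the same exponent for large $p\le(\log N)/100$.

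The gap between typical and uniform recovery is clearest at overload $k=N^{1-\rho}$ with $0<\rho<1$. By the formula in [4], the box recovers most noise-free vectors for $p$ up to order $N^\rho$. Theorem 3.1 recovers all vectors for $p$ up to $(1-o(1))\rho\log N/(\sqrt2\pi)$. Under the hardness of sparse LWE, no efficient noise-tolerant detector does so once $p/\log N\to\infty$.

We have not optimized the absolute constants, and the overload we certify for practical constellations is small. Two questions remain open: the exact uniform threshold of $(P_{\rm SDR})$, and a low-degree bound for fixed $p$ with degree growing in $N$.

## Appendix A. Proof of Lemma 3.1

The subspace $V$ has the law of the range of $B\in\mathbb R^{m\times d}$, the real-valued form of an $N\times k$ Gaussian matrix. The matrix $B$ consists of one or two blocks of $N$ rows, and each block is a standard Gaussian $N\times d$ matrix. For a unit vector $\theta$, the vector $B\theta$ is standard Gaussian in $\mathbb R^m$. We use standard concentration and net estimates [22].

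Let $\eta'=\eta/C_1$, where $C_1$ is a large absolute constant. Apply the Gaussian singular value bounds to each block. Outside an event of probability $4e^{-c\eta'^2m}$, all singular values of $B/\sqrt m$ lie in $[1-\eta',1+\eta']$. Then
$$\bar B=\sqrt m\,B(B^TB)^{-1/2}$$
is an isometry from $\mathbb R^d$ onto $(V,\|\cdot\|_m)$, and $\|\bar B\theta-B\theta\|_m\le\eta'\|\theta\|$.

Take an $\eta'$-net of the unit sphere with at most $(3/\eta')^d$ points, and fix net points $\theta_0,\theta_0'$.

For (i), $\|\varphi(B\theta_0)\|_m$ is an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its mean square is $\mathbb E\varphi(g)^2$ and its variance is at most $1/m\le\eta'^2$. It is therefore within $2\eta'$ of $(\mathbb E\varphi(g)^2)^{1/2}$, except with probability $2e^{-\eta'^2m/2}$.

For (ii), the variables $\Phi((B\theta_0)_i,(B\theta_0')_i)-\Phi(0)$ have bounded subexponential norms and are independent within each block. By Bernstein's inequality, their average is within $\eta'$ of its mean, except with probability $4e^{-c\eta'^2m}$.

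The hypothesis on $d$ allows a union bound over all pairs of net points. Now let $u=\bar B\theta$ and $v=\bar B\theta'$, and choose nearest net points $\theta_0,\theta_0'$. Then $\|u-B\theta_0\|_m$ and $\|v-B\theta_0'\|_m$ are at most $2\eta'$, and $\langle u,v\rangle_m=\theta^T\theta'$. By the Lipschitz conditions and Cauchy–Schwarz, passing to the net points changes both the empirical quantities and the Gaussian expectations by $O(\eta')$. Taking $C_1$ large completes the proof. ∎

## Appendix B. Proof of Lemma 4.1

Constants in this appendix may depend on $J$. Let $\phi$ be the standard normal density. For $q\in[0,1)$, let $\pi_q$ be the measure that gives mass $\phi(t)/K$ to each point $t\in(\mathbb Z+q)/K$. Up to normalization, it is the law of $g$ given that $Kg$ has fractional part $q$. Poisson summation and (4) give, uniformly in $q$,
$$\int\mathrm{He}_l\,d\pi_q=\mathbf 1_{l=0}+O(K^J\gamma),\qquad0\le l\le J . \tag{B.1}$$

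**A balanced sign.** Let $R=\lceil LK\rceil$, where $L$ is a constant chosen below. Call $\{t:-R\le Kt<R\}$ the core. We seek a function $b_q$ with values in $[-1,1]$, equal to $\operatorname{sign}t$ outside the core, such that
$$\int b_q\,\mathrm{He}_l\,d\pi_q=0,\qquad0\le l\le J . \tag{B.2}$$

Put $h_l=\mathrm{He}_l/\sqrt{l!}$, and on the core take $b_q=\sum_{l\le J}\beta_lh_l$. Then (B.2) is the linear system $\Gamma\beta=-v$, where
$$\Gamma_{ll'}=\int_{\rm core}h_lh_{l'}\,d\pi_q,\qquad v_l=\int_{{\rm core}^c}\operatorname{sign}(t)\,h_l\,d\pi_q .$$
As $K\to\infty$, these Riemann sums converge, uniformly in $q$, to Gaussian integrals over $[-L,L]$ and its complement. For large $L$, and then large $p$, we therefore have $\Gamma\succeq I/2$ and $\|v\|\le CL^Je^{-L^2/2}$.

It follows that $|b_q|\le CL^{2J}e^{-L^2/2}$ on the core. Fix $L$ so that this is at most one. The solution is measurable in $q$.

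**The quantizer.** Let $q$ be the fractional part of $Kg$. Given $g$, draw $\xi\in\{\pm1\}$ with mean $b_q(g)$. If $|Kg|<p-R$, set $\omega=(q,\xi)$ and
$$x=\begin{cases}\lfloor Kg\rfloor+R,&\xi=1,\\ \lfloor Kg\rfloor+p-R,&\xi=-1.\end{cases}$$
The event $\xi=1$ forces $Kg\ge-R$, and the event $\xi=-1$ forces $Kg<R$. So $x\in\mathcal F$ in both cases. The difference $x-Kg$ is $R-q$ or $p-R-q$, which is a function of $\omega$.

If $|Kg|\ge p-R$, set $x=0$ and $\omega=g$. Again $x-Kg$ is a function of $\omega$.

**The moments.** We have
$$\frac{(p-R)^2}{2K^2}=\Lambda-O(\sqrt p).$$
Hence any fixed power of $1+|t|$ has integral at most $e^{-\Lambda+O(\sqrt p)}$ over $\{|Kt|\ge p-R\}$, both under the Gaussian law and under each $\pi_q$. This bounds the contribution of the event $|Kg|\ge p-R$ to $\mathbb E(\mu_{l_1}\cdots\mu_{l_b})^2$.

Given $\omega=(q,\xi)$, the law of $g$ is proportional to
$$(1+\xi b_q(t))\,\mathbf 1_{|Kt|<p-R}\,d\pi_q(t).$$
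By (B.1), (B.2) and the tail bound, this measure has mass $1+o(1)$, and $|\mu_l|\le CK^J\gamma\le1$ for $1\le l\le J$. Every nonempty product of these moments therefore has square at most $CK^{2J}e^{-\Lambda}$. Adding the two contributions proves the lemma. ∎
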